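\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mId}{\mathbf{I}}
\newcommand{\tT}{\boldsymbol{\mathcal{T}}}
\newcommand{\tR}{\boldsymbol{\mathcal{R}}}
\newcommand{\tX}{\boldsymbol{\mathcal{X}}}

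\begin{document}

\title{A Short Convergence Proof for Partially Symmetric Tensor Sensing via Landweber Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Liang, Qin, Zhu, and Li: under the rank-two tensor restricted isometry property (TRIP), Riemannian gradient descent (RGD) started near a tensor $\vx^\star\circ\vx^\star\circ\vh^\star$ recovers it at a linear rate.
We first linearize the factorization map and write its remainder as two tensors of rank at most two.
We then observe that the TRIP also holds on the range of the linearization, so that convergence follows by completing one square.
The argument yields the original theorem with all of its constants. It also permits a step size four times as large and, with an adjusted radius, any TRIP constant below $1$ in place of $9/20$.
The convergence theorems of the same authors for tensor factorization and for noisy measurements follow from the same estimate.
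\end{abstract}

\noindent\textbf{Keywords:} Tensor sensing, Tensor factorization, Riemannian gradient descent, Restricted isometry, Landweber iteration

\section{Introduction}

Simultaneous blind deconvolution and phase retrieval (BDPR) asks for a signal and a blur kernel when only blurred intensities are observed. For a model from phase imaging, Li et al.~\cite{li2019} showed that the observations are linear in a rank-one tensor built from the two unknowns. Liang et al.~\cite{liang} studied a real-valued surrogate, in which $\vx^\star\circ\vx^\star\circ\vh^\star$ is measured by an operator satisfying the TRIP. Their main result~\cite[Theorem~5.3]{liang} is the local linear convergence of RGD on the factors. It has companions for the identity operator and for Gaussian noise~\cite[Theorems~4.2 and~5.5]{liang}.

Local guarantees of this kind are known for several other low-rank models. Qin et al.~\cite{qin} analyzed RGD on the factors of a tensor train. Luo and Zhang~\cite{luo} used a Tucker-rank TRIP to control the sensing operator on tangent spaces in a Gauss--Newton method, and Xu and Han~\cite{xu} analyzed iterations on the manifold of rank-one tensors. For matrices, Zhang et al.~\cite{zhang} and Bi et al.~\cite{bi} obtained local guarantees for every restricted isometry constant below one. These results concern different iterations, and the only earlier proof of the theorem of Liang et al.\ that we know is their own.

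That proof~\cite[Appendix~E]{liang} treats the sensing loss as a perturbation of its population risk. It derives an inner-product form of the TRIP, verifies its hypothesis for three families of tensors, and compares three blocks of the sensing gradient with their population counterparts. It then relates the tensor error to the factor error and separately estimates the squared gradient, the population cross term, and the perturbation of the cross term. The factorization theorem has a second proof of its own~\cite[Appendix~C]{liang}.

Gradient descent for nonlinear least squares has also been studied in inverse problems, where it is called Landweber iteration. Hanke et al.~\cite{hanke} proved convergence when the derivative is bounded and the linearization error is small. De Hoop et al.~\cite{dehoop} obtained a linear rate under Lipschitz stability.

In this work, we follow the Landweber strategy, without invoking any theorem from that literature. It applies here because a derivative of rank-one tensors is a limit of tensors of rank at most two. This fact is the classical example of border rank; see de Silva and Lim~\cite{desilva}. From~\cite{liang,qin} we retain the weighted distance, the nonexpansiveness of the retraction, and the induction over iterates. An expansion into a linear term and a remainder, grouped differently from ours, is used for the identity operator in~\cite[Appendix~C]{liang}.

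The paper makes three contributions.
\begin{itemize}
\item We prove~\cite[Theorem~5.3]{liang} from one elementary lemma and one completed square. The population risk, the inner-product form of the TRIP, the blockwise gradient comparisons, and the comparison of tensor and factor errors are no longer needed.
\item The same proof covers every TRIP constant below one, and it contains the factorization theorem~\cite[Theorem~4.2]{liang} as a special case.
\item We deduce the noisy theorem~\cite[Theorem~5.5]{liang} from the noiseless estimate by the triangle inequality and a standard bound on the noise.
\end{itemize}

{\bf Notation:}
Vectors, matrices, and tensors are written as $\vx$, $\mP$, and $\tT$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\circ$ is the outer product. A linear map $\calL$ between inner product spaces has adjoint $\calL^*$ and operator norm $\|\calL\|=\|\calL^*\|$.

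\section{Preliminaries}

A tensor in $\RR^{N\times N\times K}$ has CP rank at most two if it is a sum of two outer products $\vu\circ\vu'\circ\vv$. The inner product of two outer products is the product of the inner products of their factors. In particular, they are orthogonal whenever their factors are orthogonal in one mode.

\begin{definition}
A linear map $\calA:\RR^{N\times N\times K}\to\RR^m$ has the rank-two TRIP with constant $\delta\in[0,1)$ if every $\tX$ of CP rank at most two satisfies
\begin{equation}\label{eq:trip}
(1-\delta)\|\tX\|_F^2\le\frac1m\|\calA(\tX)\|_2^2\le(1+\delta)\|\tX\|_F^2 .
\end{equation}
\end{definition}
By continuity, \eqref{eq:trip} then holds for every limit of such tensors.

\section{Problem Formulation}

Let $\tT^\star=\vx^\star\circ\vx^\star\circ\vh^\star$, where $\vx^\star\in\RR^N$ is a unit vector, $\vh^\star\in\RR^K$, and $\sigma=\|\tT^\star\|_F=\|\vh^\star\|_2>0$. Given $\vy=\calA(\tT^\star)$, the loss
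\[
g(\vx,\vh)=\frac1{2m}\|\calA(\vx\circ\vx\circ\vh)-\vy\|_2^2
\]
is minimized subject to $\|\vx\|_2=1$. Write $\grad_{\vx}g=(\mId-\vx\vx^\top)\nabla_{\vx}g$. Starting from $(\vx_0,\vh_0)$ with $\|\vx_0\|_2=1$, the RGD of~\cite{liang} is
\begin{equation}\label{eq:rgd}
\widehat\vx_{t+1}=\vx_t-\frac{\mu}{2\sigma^2}\grad_{\vx}g(\vx_t,\vh_t),\qquad
\vx_{t+1}=\frac{\widehat\vx_{t+1}}{\|\widehat\vx_{t+1}\|_2},\qquad
\vh_{t+1}=\vh_t-\mu\nabla_{\vh}g(\vx_t,\vh_t),
\end{equation}
and its error is measured by
\[
\dist^2(\vx,\vh)=2\sigma^2\min_{\pm}\|\vx\pm\vx^\star\|_2^2+\|\vh-\vh^\star\|_2^2 .
\]

Dividing $\vh$, $\vh^\star$, and $\vy$ by $\sigma$ divides $\grad_{\vx}g$ by $\sigma^2$, and divides $\nabla_{\vh}g$ and $\dist$ by $\sigma$. This rescaling commutes with~\eqref{eq:rgd}, so the appendices take $\sigma=1$. We give $\RR^N\times\RR^K$ the inner product with norm
\[
\|(\vu,\vv)\|_w^2=2\|\vu\|_2^2+\|\vv\|_2^2 ,
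\]
and take adjoints and operator norms with respect to it.

\section{Tensor Factorization}

We begin with the factorization map alone. At a point $(\vx,\vh)$ with $\|\vx\|_2=1$, put $\tT=\vx\circ\vx\circ\vh$ and $\mP=\mId-\vx\vx^\top$. The derivative of the map in the direction $(\mP\vu,\vv)$ is
\begin{equation}\label{eq:J}
\begin{aligned}
\calJ(\vu,\vv)&=\lim_{\varepsilon\to0}\frac{(\vx+\varepsilon\mP\vu)\circ(\vx+\varepsilon\mP\vu)\circ(\vh+\varepsilon\vv)-\tT}{\varepsilon}\\
&=(\mP\vu\circ\vx+\vx\circ\mP\vu)\circ\vh+\vx\circ\vx\circ\vv .
\end{aligned}
\end{equation}
The next lemma says that, near the ground truth, $\calJ$ nearly preserves the length of the factor error and leaves a quadratic remainder.

\begin{Lemma}[Linearization]\label{lem:lin}
Let $\sigma=1$, $\vz=(\vx^\star-\vx,\vh^\star-\vh)$, and $d=\|\vz\|_w$. Then:
\begin{enumerate}
\item[(1)] $\|\calJ\|\le1+d$;
\item[(2)] $\|\calJ\vz\|_F^2\ge d^2-d^3-d^4/8$;
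\item[(3)] $\tT^\star-\tT-\calJ\vz=\tR_1+\tR_2$, where each $\tR_i$ has CP rank at most two and $\|\tR_1\|_F+\|\tR_2\|_F\le\sqrt2\,d^2$.
\end{enumerate}
\end{Lemma}

Appendix~\ref{app:lin} proves the lemma by splitting $\vx^\star$ into its components along and orthogonal to $\vx$.

\section{Tensor Sensing}

Each difference quotient in~\eqref{eq:J} has CP rank at most two. Hence the TRIP holds on the entire range of $\calJ$, even though that range may contain tensors of rank three. In terms of $\calL=m^{-1/2}\calA\calJ$,
\begin{equation}\label{eq:tangent}
(1-\delta)\|\calJ(\vu,\vv)\|_F^2\le\|\calL(\vu,\vv)\|_2^2\le(1+\delta)\|\calJ(\vu,\vv)\|_F^2\qquad\text{for all }(\vu,\vv).
\end{equation}
All three parts of Lemma~\ref{lem:lin} therefore carry over to the measurements.

\subsection{Linear Convergence for Every TRIP Constant Below One}

\begin{Theorem}[Contraction of RGD]\label{thm:main}
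Let $\calA$ have the rank-two TRIP with constant $\delta\in[0,1)$, and let $\rho>0$ satisfy
\[
\kappa:=(1-\delta)(1-\rho)-4\rho^2>0 .
\]
If $\dist(\vx_0,\vh_0)\le\rho\sigma$ and $0<\mu\le\dfrac1{(1+\delta)(1+\rho)^2}$, then the iterates~\eqref{eq:rgd} satisfy
\[
\dist^2(\vx_{t+1},\vh_{t+1})\le(1-\kappa\mu)\dist^2(\vx_t,\vh_t),\qquad t\ge0 .
\]
\end{Theorem}

Appendix~\ref{app:main} contains the proof. The theorem of Liang et al.\ follows by taking $\rho=1/20$.

\begin{Corollary}[Theorem 5.3 of~\cite{liang}]\label{cor:main}
Let $\calA$ have the rank-two TRIP with $0\le\delta<9/20$. If $\dist^2(\vx_0,\vh_0)\le\sigma^2/400$ and $0<\mu\le(9-20\delta)/(40(1+\delta)^2)$, then
\[
\dist^2(\vx_{t+1},\vh_{t+1})\le\Bigl(1-\frac{9-20\delta}{10}\mu\Bigr)\dist^2(\vx_t,\vh_t),\qquad t\ge0 .
\]
\end{Corollary}
\begin{proof}
For $\rho=1/20$ we have $\kappa=0.94-0.95\delta\ge0.9-2\delta>0$. Theorem~\ref{thm:main} allows every $\mu\le400/(441(1+\delta))$, which is more than four times the stated bound.
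\end{proof}

For any $\delta<1$ we may instead take $\rho=\sqrt{1-\delta}/4$, so that $\rho\le1/4$ and $\kappa\ge(1-\delta)/2$. The squared distance then contracts by the factor $1-(1-\delta)\mu/2$ whenever
\begin{equation}\label{eq:alldelta}
\dist^2(\vx_0,\vh_0)\le\frac{(1-\delta)\sigma^2}{16}\qquad\text{and}\qquad0<\mu\le\frac{16}{25(1+\delta)} .
\end{equation}
The factorization loss $\frac12\|\vx\circ\vx\circ\vh-\tT^\star\|_F^2$ is the case $m=N^2K$, $\calA=\sqrt m\operatorname{vec}$, and $\delta=0$. Here~\eqref{eq:alldelta} gives squared radius $\sigma^2/16$, step sizes up to $16/25$, and contraction factor $1-\mu/2$. This implies~\cite[Theorem~4.2]{liang}, where the three quantities are $\sigma^2/288$, $1/12$, and $1-\mu/32$.

\subsection{Extension to Noisy Measurements}

Now run~\eqref{eq:rgd} with $\vy=\calA(\tT^\star)+\ve$, where $\ve\sim\mathcal N(\mathbf 0,\gamma^2\mId_m)$. The operator $\calA$ is held fixed, and probabilities refer to $\ve$.

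\begin{Theorem}[Contraction of RGD under noise]\label{thm:noise}
Let $\calA$, $\rho$, $\kappa$, $\mu$, and $(\vx_0,\vh_0)$ be as in Theorem~\ref{thm:main}, and suppose that
\[
\nu:=\frac{72\gamma}{\kappa}\sqrt{\frac{2N+K}{m}}\le\rho\sigma .
\]
With probability at least $1-2\exp(-(2N+K))$,
\[
\dist^2(\vx_t,\vh_t)\le(1-0.9\kappa\mu)^t\dist^2(\vx_0,\vh_0)+\nu^2\qquad\text{for all }t\ge0 .
\]
\end{Theorem}

Appendix~\ref{app:noise} contains the proof. The event used there does not involve $(\vx_0,\vh_0)$, so the initialization may depend on the noise.

\begin{Corollary}[Theorem 5.5 of~\cite{liang}]
Let $\calA$ have the rank-two TRIP with $0\le\delta<2/5$, and put $C=288^2$. Suppose that
\[
\dist^2(\vx_0,\vh_0)\le\frac{\sigma^2}{400},\qquad0<\mu\le\frac{2-5\delta}{20(1+\delta)^2},\qquad m\ge\frac{400C(N+K)\gamma^2}{(2-5\delta)\sigma^2}.
\]
With probability at least $1-2\exp(-(2N+K))$, for all $t\ge0$,
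\[
\dist^2(\vx_t,\vh_t)\le\Bigl(1-\frac{2(2-5\delta)}5\mu\Bigr)^t\dist^2(\vx_0,\vh_0)+\frac{C(N+K)\gamma^2}{m(2-5\delta)} .
\]
\end{Corollary}
\begin{proof}
Take $\rho=1/20$, for which the step size is admissible as before. Then $\kappa=0.94-0.95\delta>1/2$ and $0.9\kappa\ge0.8-2\delta$. Since $2-5\delta\le2$, we get $\nu^2\le C(N+K)\gamma^2/(m(2-5\delta))\le\sigma^2/400$, and Theorem~\ref{thm:noise} applies.
\end{proof}

\section{Conclusion}

We derived the three convergence theorems of~\cite{liang} from one estimate for a single step of RGD. The sensing operator enters only through norm bounds on the tangent space and on two remainder tensors, so it never has to be close to the identity. The classification of critical points and the bounds for spectral initialization in~\cite{liang} are separate results that the convergence theorems do not use, and we have not revisited them. We also do not address whether the structured BDPR operator satisfies the TRIP.

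\appendix

\section[Proof of Lemma 4.1]{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

\begin{proof}
Write $\vx^\star=c\vx+\vp$ with $\vp\perp\vx$, and let $s=\|\vp\|_2$, so that $c^2+s^2=1$ and $\mP(\vx^\star-\vx)=\vp$. With $a=\sqrt2\|\vx^\star-\vx\|_2$ and $b=\|\vh^\star-\vh\|_2$, we have
\begin{equation}\label{eq:ab}
d^2=a^2+b^2,\qquad a^2=2s^2+2(1-c)^2=4(1-c).
\end{equation}

(1) The three outer products in the second line of~\eqref{eq:J} are mutually orthogonal, so
\[
\|\calJ(\vu,\vv)\|_F^2=2\|\vh\|_2^2\|\mP\vu\|_2^2+\|\vv\|_2^2 .
\]
The claim follows from $\|\vh\|_2\le1+d$.

(2) We have $\|\vh\|_2^2\ge(1-b)^2\ge1-2b$, and $2s^2=a^2-a^4/8$ by~\eqref{eq:ab}. Since $a\le d$ and $2ab\le d^2$, the same formula gives
\[
\|\calJ\vz\|_F^2\ge2s^2(1-2b)+b^2\ge d^2-2a^2b-a^4/8\ge d^2-d^3-d^4/8 .
\]

(3) Subtracting $\tT+\calJ\vz=\vx\circ\vx\circ\vh^\star+(\vp\circ\vx+\vx\circ\vp)\circ\vh$ from $\tT^\star=(c\vx+\vp)\circ(c\vx+\vp)\circ\vh^\star$ leaves
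\[
\underbrace{(\vp\circ\vp-s^2\,\vx\circ\vx)\circ\vh^\star}_{\tR_1}+\underbrace{(\vp\circ\vx+\vx\circ\vp)\circ(c\vh^\star-\vh)}_{\tR_2}.
\]
Each $\tR_i$ is a sum of two orthogonal outer products, so $\|\tR_1\|_F=\sqrt2s^2$ and $\|\tR_2\|_F\le\sqrt2s(1-c+b)$. By~\eqref{eq:ab}, both $\sqrt2s$ and $s+(1-c)$ are at most $a$. Hence $\|\tR_1\|_F+\|\tR_2\|_F\le a(a+b)\le\sqrt2d^2$.
\end{proof}

\section[Proof of Theorem 5.1]{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $(\vx,\vh)=(\vx_t,\vh_t)$ satisfy $d=\dist(\vx,\vh)\le\rho$, and choose the sign of $\vx^\star$ so that $d=\|\vz\|_w$. Put $\vr=m^{-1/2}(\vy-\calA(\tT))$. By the chain rule, $\calL^*\vr=-(\frac12\grad_{\vx}g,\nabla_{\vh}g)$, so~\eqref{eq:rgd} is the Landweber step
\[
(\widehat\vx_{t+1},\vh_{t+1})=(\vx,\vh)+\mu\calL^*\vr
\]
followed by normalization. Since $\grad_{\vx}g\perp\vx$, we have $\|\widehat\vx_{t+1}\|_2\ge1$. Normalizing is then the projection onto the closed unit ball, which does not increase the distance to $\vx^\star$. Thus
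\begin{equation}\label{eq:step}
\dist(\vx_{t+1},\vh_{t+1})\le\|\vz-\mu\calL^*\vr\|_w .
\end{equation}

By~\eqref{eq:tangent} and Lemma~\ref{lem:lin}(1), $\mu\|\calL\|^2\le1$. Completing the square gives
\begin{equation}\label{eq:key}
\begin{aligned}
\|\vz-\mu\calL^*\vr\|_w^2
&\le d^2-2\mu\langle\calL\vz,\vr\rangle+\mu\|\vr\|_2^2\\
&=d^2-\mu\|\calL\vz\|_2^2+\mu\|\vr-\calL\vz\|_2^2\\
&\le d^2-\mu(1-\delta)(d^2-d^3-d^4/8)+2\mu(1+\delta)d^4\\
&\le(1-\kappa\mu)d^2 .
\end{aligned}
\end{equation}
In the third line, $\calL\vz$ is bounded by~\eqref{eq:tangent} and Lemma~\ref{lem:lin}(2), and $\vr-\calL\vz=m^{-1/2}(\calA(\tR_1)+\calA(\tR_2))$ is bounded by~\eqref{eq:trip} and Lemma~\ref{lem:lin}(3). The last line uses $d\le\rho$ and $(1-\delta)/8+2(1+\delta)\le4$. In particular, the next iterate is again within distance $\rho$, and the theorem follows by induction.
\end{proof}

\section[Proof of Theorem 5.2]{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

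\begin{proof}
The rescaling to $\sigma=1$ also divides $\gamma$ and $\nu$ by $\sigma$. Put $n=2N+K$, and let $\xi$ be the maximum of $|\langle\ve,\calA(\vu\circ\vu'\circ\vv)\rangle|/m$ over unit vectors $\vu,\vu',\vv$.

We first bound $\xi$ by the usual net argument, as in~\cite{tomioka}. The unit sphere of $\RR^k$ has a $\frac16$-net with at most $13^k$ points~\cite[Corollary~4.2.13]{vershynin}. Moving the three maximizers to such nets, one at a time, changes the value by at most $3\xi/6$. Hence $\xi$ is at most twice the maximum over the net triples. For each triple, $\langle\ve,\calA(\vu\circ\vu'\circ\vv)\rangle/m$ is a centered Gaussian with variance at most $2\gamma^2/m$ by~\eqref{eq:trip}. Its modulus exceeds $4\gamma\sqrt{n/m}$ with probability at most $2e^{-4n}$. There are at most $13^n\le e^{3n}$ triples, so with probability at least $1-2e^{-n}$,
\[
\xi\le8\gamma\sqrt{n/m}=\kappa\nu/9 .
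\]

On this event, write $d_t=\dist(\vx_t,\vh_t)$, suppose that $d_t\le\rho$, and use the notation of Appendix~\ref{app:main}. Since $\kappa>0$ forces $\rho<1/2$, we have $\|\vh\|_2\le3/2$. By~\eqref{eq:J} and the Cauchy--Schwarz inequality,
\[
\|m^{-1/2}\calL^*\ve\|_w\le\max_{\|(\vu,\vv)\|_w=1}\xi\,(3\|\vu\|_2+\|\vv\|_2)\le\sqrt6\,\xi .
\]
Inequality~\eqref{eq:step} holds for any $\vy$, and the noise adds $m^{-1/2}\ve$ to $\vr$. Applying~\eqref{eq:key} to the noiseless part of $\vr$ gives
\[
d_{t+1}\le\sqrt{1-\kappa\mu}\;d_t+\sqrt6\,\mu\xi .
\]
Now use $(\alpha+\beta)^2\le(1+\theta)\alpha^2+(1+1/\theta)\beta^2$ with $\theta=\kappa\mu/10$. Since $\kappa\mu\le1$, we obtain, with $\lambda=0.9\kappa\mu$,
\[
d_{t+1}^2\le(1-\lambda)d_t^2+\frac{66\mu\xi^2}{\kappa}\le(1-\lambda)d_t^2+\lambda\nu^2 .
\]
As $\nu\le\rho$, it follows that $d_{t+1}\le\rho$. By induction the recursion holds for every $t$, and iterating it yields $d_t^2\le(1-\lambda)^td_0^2+\nu^2$.
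\end{proof}

\end{document}
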